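# Multinomial Logit Contextual Bandits: A Short Proof of Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated assortment selection under a multinomial logit (MNL) choice model with $d$-dimensional item features. Oh and Iyengar (2021) showed that regret $\tilde{\mathcal O}(\sqrt{dT})$ is attainable over $T$ rounds. Their proof, like later ones, first brings an estimator close to the true parameter and then controls a local expansion around it. We give a short, self-contained proof without that first stage. Each observation is reduced to one bit and is fitted with a logistic link that is made linear outside an interval known to contain the true utility. A single matrix comparison then gives a confidence bound valid at every sample size. The resulting theorem has weaker assumptions than the original and improves its bound by a factor $\sqrt{\log T}$.

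## 1 Introduction

A retailer or recommender usually shows several items at once and sees only which one, if any, the user takes. The MNL contextual bandit models this situation. In each of $T$ rounds, an agent sees features of $N$ items and offers at most $K$ of them. The user chooses according to utilities that are linear in the features, with an unknown coefficient vector.

The main theorem of Oh and Iyengar (2021, Theorem 3) states that some algorithm has regret $\tilde{\mathcal O}(\sqrt{dT})$ in this problem. In $d$ and $T$, this matches the lower bound of Chen and Wang (2017) up to logarithms. The proof uses the scheme of Auer (2002), which sorts rounds into levels of increasing accuracy so that each level can be treated as a fixed design.

The difficult step is to estimate a utility within one level without losing a factor $\sqrt d$ to the nonlinearity of the model. Oh and Iyengar do this with a random initialization, a minimum-eigenvalue bound, a covering argument, a consistency proof for the maximum likelihood estimator (MLE), and a perturbation analysis of the multinomial Hessian. The later proofs we know of sharpen or replace these steps, but they keep a burn-in or a pilot estimator that needs its own analysis (Table 1).

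| | Model | Regret | Treatment of the nonlinearity |
|---|---|---|---|
| Oh and Iyengar (2021) | MNL | $(\kappa^{-1}+\kappa^{-4}\sigma_0^{-1})\sqrt{dT}$ | Random initialization, then consistency and normality of the MLE |
| Han, Blanchet, and Zhou (2025); Zhang et al. (2026) | MNL | $\sqrt{dT}$ + lower-order terms | Burn-in, then self-concordant analysis of the MLE |
| Bae and Lee (2026) | Logistic | $\kappa^{-1}\sqrt{dT}+\kappa^{-5/2}d^{5/2}$ | Pilot estimator in each level, then a Newton step and its remainder |
| **This work** | MNL | $\kappa^{-1}\sqrt{dT}+\kappa^{-2}d^2$ | One comparison of two Gram matrices |

*Table 1: Proofs of $\sqrt{dT}$ regret, omitting logarithms and dependence on a bound for $\|\theta^*\|$. The constant $\kappa$ is defined in Assumption 2, and $\sigma_0$ is a lower bound on the eigenvalues of the features' second-moment matrix.*

Our starting point is that Auer's levels already supply the information for which a burn-in is used. An item reaches level $\ell$ only after the previous level has placed its utility in an interval of length at most $2^{-\ell}$. Changing the link function outside that interval leaves the model correctly specified, so we may make the link nearly linear on the whole real line. We contribute the following.

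- We prove a confidence bound for logistic regression with such intervals (Theorem 2). It requires no condition on sample size, eigenvalues or leverages, and its only external tool is Hoeffding's lemma.
- We deduce the $\tilde{\mathcal O}(\sqrt{dT})$ theorem for general revenues (Theorem 1 and Corollary 1). The multinomial likelihood and its Hessian are never used.
- The features need not be i.i.d. or well conditioned, and the algorithm does not enumerate assortments.

## 2 Problem Formulation

### 2.1 Notations

We write $[N]=\{1,\dots,N\}$, $\|x\|$ for the Euclidean norm, $\|x\|_V=(x^\top Vx)^{1/2}$, and $\preceq$ for the semidefinite order. A nonempty compact interval $I$ has length $|I|$, and $\pi_I(v)$ is its nearest point to $v$. The logistic function is $\mu(v)=1/(1+e^{-v})$, with derivative $\dot\mu=\mu(1-\mu)$.

### 2.2 MNL Contextual Bandits

Let $\mathcal S=\{S\subseteq[N]:|S|\le K\}$. In round $t$, the agent sees a feature $x_{ti}\in\mathbb R^d$ and a revenue $r_{ti}\in[-1,1]$ for each item $i$. The utility of the item is $u_{ti}=x_{ti}^\top\theta^*$, where $\theta^*$ is unknown. The outside option $0$ has utility and revenue zero. For a utility vector $u$ and $i\in S\cup\{0\}$, put

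$$
p(i\mid S,u)=\frac{e^{u_i}}{1+\sum_{j\in S}e^{u_j}},\qquad R_t(S,u)=\sum_{j\in S}r_{tj}\,p(j\mid S,u).
$$

The agent offers $S_t\in\mathcal S$ and observes a choice $c_t$ drawn from $p(\cdot\mid S_t,u_t)$. With $S_t^*$ a maximizer of $R_t(\cdot,u_t)$ over $\mathcal S$, the regret is

$$
\mathcal R_T=\mathbb E\sum_{t=1}^T\big(R_t(S_t^*,u_t)-R_t(S_t,u_t)\big).
$$

Features and revenues do not react to earlier offers or choices, as the independence argument of Oh and Iyengar also requires. We condition on all of them and treat them as fixed.

**Assumption 1.** We have $\|x_{ti}\|\le1$ for all $t,i$, and $\|\theta^*\|\le B$ for a known $B\ge1$.

**Assumption 2.** For a known $\kappa>0$, we have $p(i\mid S,u_t)\,p(0\mid S,u_t)\ge\kappa$ whenever $t\le T$ and $i\in S\in\mathcal S$.

Necessarily $\kappa\le1/4$. Both assumptions follow from those of Oh and Iyengar, as we check in Corollary 1.

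### 2.3 Logistic Regression with Intervals

Let $i\in S\in\mathcal S$ and write $p_j=p(j\mid S,u_t)$. Then

$$
\frac{p_i}{p_0+p_i}=\mu(u_{ti}),\qquad \dot\mu(u_{ti})=\frac{p_0p_i}{(p_0+p_i)^2}\ge\kappa. \tag{1}
$$

Thus a choice that falls in $\{0,i\}$ is a binary logistic observation of $u_{ti}$, whatever else was offered. Also, every utility lies in the compact interval $J=\{v:\dot\mu(v)\ge\kappa\}$.

For a nonempty compact interval $I\subseteq J$, define

$$
m_I=\min_{v\in I}\dot\mu(v)\in[\kappa,\tfrac14],\qquad \mu_I(v)=\mu(\pi_I(v))+m_I\,(v-\pi_I(v)).
$$

The function $\mu_I$ equals $\mu$ on $I$ and has slope $m_I$ elsewhere. Since $|(\log\dot\mu)'|=|1-2\mu|\le1$,

$$
m_I\le\frac{\mu_I(v)-\mu_I(v')}{v-v'}\le\max_I\dot\mu\le e^{|I|}m_I\qquad\text{for all real }v\ne v'. \tag{2}
$$

A *data set* $D$ is a list of triples $(x_s,I_s,y_s)$, consisting of a feature, an interval in $J$ and a binary label. Its Gram matrix $V$ and estimate $\hat\theta$ are defined by

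$$
V=B^{-2}\mathrm{Id}+\sum_sm_{I_s}x_sx_s^\top,\qquad B^{-2}\hat\theta+\sum_s\big(\mu_{I_s}(x_s^\top\hat\theta)-y_s\big)x_s=0. \tag{3}
$$

The second equation sets the gradient of a strongly convex function to zero, so it has exactly one solution. The matrix $V$ does not involve the labels.

## 3 Algorithm and Main Results

### 3.1 Algorithm: INT-MNL

Each round passes through levels $\ell=0,1,\dots$ with a set $A$ of active items. An active item $i$ carries an interval $I_i$ for its utility and a *witness* $W_i$, which is a promising assortment containing $i$. If a level is uncertain about an active item, it offers that item's witness. Otherwise it refines the intervals, prunes $A$, and passes the round on.

For $T\ge2$, set

$$
b=\log(3NT^3),\qquad L=\lceil\log_2T\rceil,\qquad \varepsilon_\ell=2^{-\ell-2},\qquad \beta_\ell=\frac{3\sqrt b+2^{-\ell}\sqrt d}{\sqrt\kappa}.
$$

**Algorithm 1 (INT-MNL).** Start with empty data sets $D_0,\dots,D_{L-1}$. Let $V_\ell$ and $\hat\theta_\ell$ be given by (3) for the current $D_\ell$. Break ties by a fixed rule. In round $t$:

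1. Set $A=[N]$, and set $I_i=J$ and $W_i=\{i\}$ for all $i$.
2. For $\ell=0,\dots,L-1$:
   - **(a) Explore.** If some $i\in A$ has $\beta_\ell\|x_{ti}\|_{V_\ell^{-1}}>\varepsilon_\ell$, take the smallest such $i$, offer $W_i$, and end the round. In doing so, append $(x_{ti},I_i,\mathbf 1\{c_t=i\})$ to $D_\ell$ if $c_t\in\{0,i\}$.
   - **(b) Refine.** For $i\in A$, set $\hat u_i=\pi_J(x_{ti}^\top\hat\theta_\ell)$ and $I_i=J\cap[\hat u_i-\varepsilon_\ell,\hat u_i+\varepsilon_\ell]$.
   - **(c) Prune.** Among the sets $S\in\mathcal S$ with $S\subseteq A$, let $\hat S$ maximize $R_t(S,\hat u)$. For each $i\in A$, let $W_i$ maximize it among those containing $i$. Then delete from $A$ every $i$ with $R_t(W_i,\hat u)<R_t(\hat S,\hat u)-2\varepsilon_\ell$.
3. If no level ended the round, offer the last $\hat S$. We say that such a round ends at level $L$.

**Computation.** Step (c) takes polynomial time by the argument of Rusmevichientong, Shen, and Shmoys (2010). The inequality $R_t(S,\hat u)\ge\rho$ is equivalent to $\sum_{j\in S}e^{\hat u_j}(r_{tj}-\rho)\ge\rho$. For fixed $\rho$, this sum is maximized by taking the required item, if any, and filling the remaining places with the largest positive terms. The order and signs of the terms change at $\mathcal O(N^2)$ values of $\rho$, so each maximization has $\mathcal O(N^2)$ candidates.

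### 3.2 Regret Bound for INT-MNL

**Theorem 1 (Regret of INT-MNL).** *Let Assumptions 1 and 2 hold, and put $\Lambda=d\log(1+B^2T/d)$. For every $T\ge2$, Algorithm 1 satisfies*

$$
\mathcal R_T\le\frac{152}{\kappa}\sqrt{\Lambda\,T\log(3NT^3)}+\frac{2560}{\kappa^2}\,d\Lambda+2. \tag{4}
$$

Oh and Iyengar assume that the features are i.i.d. with $\|x_{ti}\|\le1$ and $\mathbb E[x_{ti}x_{ti}^\top]\succeq\sigma_0\mathrm{Id}$. They also assume the inequality in Assumption 2 for every parameter within distance one of $\theta^*$. Their algorithm is tuned with $\kappa$, $\sigma_0$ and $T$. The formal version of their Theorem 3 requires $T=\Omega(\max\{d^3,\log^2(TN\log T)/d\})$ and gives

$$
\mathcal R_T=\mathcal O\Big(\sqrt{dT\log(T/d)\log(TN\log T)\log T}\Big). \tag{5}
$$

**Corollary 1 (The theorem of Oh and Iyengar).** *Under their assumptions, (4) holds with $B=\log(1/\kappa)/\sqrt{\sigma_0}$. In particular, for $T=\Omega(d^3)$, and with $\kappa$ and $\sigma_0$ suppressed as in (5),*

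$$
\mathcal R_T=\mathcal O\Big(\sqrt{dT\log T\log(TN)}\Big).
$$

*Proof.* Assumption 2 is a special case of theirs. By (1), $\kappa\le\dot\mu(u_{ti})\le e^{-|u_{ti}|}$ almost surely. Hence $\sigma_0\|\theta^*\|^2\le\mathbb E\,u_{ti}^2\le\log^2(1/\kappa)$. Also $B\ge1$, because $\sigma_0\le1$ and $\kappa\le1/4$. So Theorem 1 applies. Finally, $\Lambda=\mathcal O(d\log T)$, and $d^2=\mathcal O(\sqrt{dT})$ when $T=\Omega(d^3)$. ∎

**Discussion of Theorem 1.** For $T\ge d^3$ we have $\log T\le\frac32\log(T/d)$, so Corollary 1 improves (5) by a factor $\sqrt{\log T}$.

Nothing is lost in the suppressed parameters. With these restored and the initialization rounds included, the bound of Oh and Iyengar has order

$$
\kappa^{-4}\sigma_0^{-1}\sqrt{dT}+\kappa^{-1}\sqrt{dT\log(TN)}\,\log T.
$$

It is nontrivial only when $\kappa^{-4}\sigma_0^{-1}=\mathcal O(\sqrt T)$. In that case $B^2=\mathcal O(\sqrt T)$, so $\Lambda=\mathcal O(d\log T)$ with an absolute constant. Since $\kappa^{-2}\log T\le\kappa^{-4}+\kappa^{-1}\log^{3/2}T$, the bound (4) is at most a constant times theirs. Moreover, $\sigma_0$ enters (4) only inside a logarithm. This matters because taking traces shows that $\sigma_0\le1/d$.

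Corollary 1 proves their existence theorem with a different algorithm. We make no claim about their algorithms supCB-MNL and DBL-MNL, or about the unmodified MLE. We also keep their factor $1/\kappa$ in the leading term, which Han, Blanchet, and Zhou (2025) remove by a finer analysis.

### 3.3 A Confidence Bound without Burn-in

The next result replaces the entire analysis of the MLE. It is proved in Appendix B.

**Theorem 2 (Confidence bound with intervals).** *Let $\|\theta^*\|\le B$. Fix $x\in\mathbb R^d$, $b\ge1$ and $\gamma\in[0,1]$. Consider a data set whose pairs $(x_s,I_s)$ are nonrandom and satisfy*

$$
x_s^\top\theta^*\in I_s,\qquad \min\{|I_s|,1\}\le\gamma.
$$

*Suppose its labels are independent Bernoulli variables with means $\mu(x_s^\top\theta^*)$. Then, with probability at least $1-3e^{-b}$,*

$$
|x^\top(\hat\theta-\theta^*)|\le\frac{3\sqrt b+\gamma\sqrt d}{\sqrt\kappa}\,\|x\|_{V^{-1}}.
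$$

At level $\ell$ we take $\gamma=2^{-\ell}$. Level $0$ therefore pays the usual factor $\sqrt d$, and each further level halves it. The total cost is the second term of (4).

### 3.4 Proof of Theorem 1

We use four lemmas, proved in Appendix C. The first says that each level is a fixed design.

**Lemma 1.** *The interaction can be realized so that, for each $\ell<L$, a $\sigma$-field $\mathcal G_\ell$ determines the arrival times and the pairs $(x_s,I_s)$ of all entries of $D_\ell$. Given $\mathcal G_\ell$, the labels of these entries are independent Bernoulli variables with means $\mu(x_s^\top\theta^*)$.*

Theorem 2 can therefore be applied level by level. Let $\mathcal E$ be the event that every estimate computed in step (b), in any round $t$ and at any level $\ell$, satisfies $|\hat u_i-u_{ti}|\le\varepsilon_\ell$. On $\mathcal E$, every interval contains the corresponding utility.

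**Lemma 2.** $\mathbb P(\mathcal E^c)\le1/T$.

The remaining lemmas bound the cost and the number of the rounds that end at a given level.

**Lemma 3.** *On $\mathcal E$, a round that ends at level $\ell\le L$ has regret at most $2^{1-\ell}$.*

**Lemma 4.** *Let $n_\ell$ be the number of rounds that end at level $\ell<L$, and let $M=640\Lambda/\kappa^2$. Then $\mathbb E[n_\ell\mathbf 1_{\mathcal E}]\le M(4^\ell b+d)$.*

To combine them, let $k\ge0$ be the least integer with $2^k\ge\sqrt{T/(Mb)}$. Since $Mb\ge1$, we have $k\le L$. On $\mathcal E^c$, each round costs at most $2$. On $\mathcal E$, each round that ends at level $k$ or above costs at most $2^{1-k}$. Hence

$$
\mathcal R_T\le2+2^{1-k}T+\sum_{\ell<k}2^{1-\ell}M(4^\ell b+d)\le2+2\sqrt{MbT}+4\sqrt{MbT}+4Md,
$$

where we used $\sum_{\ell<k}2^\ell\le2\sqrt{T/(Mb)}$. As $6\sqrt{640}<152$, this gives (4). ∎

## Appendix A: Related Work

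The levels and the elimination argument are due to Auer (2002), with the ridge-regression version due to Chu et al. (2011). Li, Lu, and Zhou (2017) extended them to generalized linear models by splitting the error of the MLE into a linear term and a remainder. Jun et al. (2021) sharpened this for logistic models using self-concordance (Bach 2010; Faury et al. 2020), the property behind (2). Inequality (6) below is a form of their decomposition. In their setting the remainder depends on the estimation error itself, and a burn-in condition is needed to close the argument. Here its coefficient $\gamma$ is fixed by construction.

For the MNL model, the closest works are Oh and Iyengar (2021), Han, Blanchet, and Zhou (2025), and Zhang et al. (2026), all of which analyze the multinomial MLE. For logistic bandits, Bae and Lee (2026) already removed the eigenvalue assumption. They split each level into two samples, control a pilot estimator by a self-normalized inequality, and bound the remainder of a Newton step. Our proof needs one estimator and one count per level. The case $K=1$ with unit revenues is their setting, and there (4) lowers the additive term from $\kappa^{-5/2}d^{5/2}$ to $\kappa^{-2}d^2$, up to logarithms.

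Several smaller ingredients are also borrowed:

- Reducing a multinomial logit model to binary ones goes back at least to Begg and Gray (1984). It is used under the name rank-breaking by Saha and Gopalan (2019) and Han, Zhong, et al. (2025).
- The derivative calculation in Lemma 3 follows Oh and Iyengar. Eliminating an item through its best assortment appears in Kim and Oh (2025).
- The Gaussian averaging in Appendix B is that of Hsu, Kakade, and Zhang (2012).
- The determinant potential is standard (Abbasi-Yadkori, Pál, and Szepesvári 2011). Saving a logarithm through geometric bounds on the level sizes is as in Li, Wang, and Zhou (2019).

Continuing a link linearly outside a fixed range is a familiar device. What we believe to be new is giving each observation its own range, supplied by the preceding level, so that no separate localization argument is needed.

## Appendix B: Proof of Theorem 2

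**A deterministic bound.** Put $\eta_s=y_s-\mu(x_s^\top\theta^*)$. Let $a_s$ be the slope of the chord of $\mu_{I_s}$ between $x_s^\top\theta^*$ and $x_s^\top\hat\theta$, with $a_s=m_{I_s}$ if these points coincide. Since $\mu_{I_s}$ and $\mu$ agree at $x_s^\top\theta^*$, equation (3) becomes

$$
G(\hat\theta-\theta^*)=Z,\qquad G=B^{-2}\mathrm{Id}+\sum_sa_sx_sx_s^\top,\qquad Z=\sum_s\eta_sx_s-B^{-2}\theta^*.
$$

We have $e^{-|I_s|}\ge1-\min\{|I_s|,1\}\ge1-\gamma$. So (2) gives $(1-\gamma)a_s\le m_{I_s}\le a_s$, wherever $\hat\theta$ lies. Therefore

$$
(1-\gamma)G\preceq V\preceq G.
$$

The symmetric matrix $Q=V^{1/2}G^{-1}V^{1/2}$ has the same eigenvalues as $G^{-1/2}VG^{-1/2}$, so they lie in $[1-\gamma,1]$. Thus $Q-\mathrm{Id}$ has operator norm at most $\gamma$. With $w=V^{-1/2}x$ and $z=V^{-1/2}Z$, we obtain

$$
|x^\top(\hat\theta-\theta^*)|=|w^\top Qz|\le|w^\top z|+\gamma\|w\|\,\|z\|. \tag{6}
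$$

**Bounding the noise.** Let $\xi=2\sqrt\kappa\,V^{-1/2}\sum_s\eta_sx_s$. Since $V\succeq B^{-2}\mathrm{Id}$ and $\kappa\le1/4$,

$$
\|2\sqrt\kappa\,z-\xi\|=2\sqrt\kappa\,B^{-2}\|V^{-1/2}\theta^*\|\le1. \tag{7}
$$

Hoeffding's lemma (Hoeffding 1963) states that a centered variable $\eta$ with values in an interval of length one satisfies $\mathbb E e^{\lambda\eta}\le e^{\lambda^2/8}$ for all real $\lambda$. The matrix $V$ is nonrandom and $\kappa\sum_sx_sx_s^\top\preceq V$. Hence, for every $h\in\mathbb R^d$,

$$
\mathbb E\,e^{h^\top\xi}\le\exp\Big(\frac\kappa2\sum_s(h^\top V^{-1/2}x_s)^2\Big)\le e^{\|h\|^2/2}.
$$

Chernoff's bound gives $|w^\top\xi|\le\sqrt{2b}\,\|w\|$, except with probability at most $2e^{-b}$. For an independent standard Gaussian vector $g\in\mathbb R^d$,

$$
\mathbb E\,e^{\|\xi\|^2/4}=\mathbb E\,e^{g^\top\xi/\sqrt2}\le\mathbb E\,e^{\|g\|^2/4}=2^{d/2}.
$$

Markov's inequality then gives $\|\xi\|^2\le2d+4b$, except with probability at most $e^{-b}$. When both bounds hold, (6) and (7) yield

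$$
2\sqrt\kappa\,|x^\top(\hat\theta-\theta^*)|\le\Big(\sqrt{2b}+1+\gamma\big(\sqrt{2d}+2\sqrt b+1\big)\Big)\|w\|\le\big(6\sqrt b+2\gamma\sqrt d\big)\|x\|_{V^{-1}},
$$

using $\gamma\le1\le b$. ∎

## Appendix C: Proofs of Lemmas for Theorem 1

### C.1 Proof of Lemma 1

Take independent uniform variables $U_t$ and $U_{t\ell}$ on $[0,1]$, for $t\le T$ and $\ell<L$. When round $t$ explores item $i$ at level $\ell$, generate the choice in two stages:

1. Use $U_t$ to select one of the blocks $\{0,i\}$ and $\{j\}$, $j\in W_i\setminus\{i\}$, with its MNL probability.
2. If the block is $\{0,i\}$, set $c_t=i$ when $U_{t\ell}\le\mu(u_{ti})$, and $c_t=0$ otherwise.

By (1), the choice has the correct law. In a round that ends at level $L$, generate the choice from $U_t$ alone.

Let $\mathcal G_\ell=\sigma(U_t,U_{t\ell'}:t\le T,\ \ell'<\ell)$. The *input* of level $\ell$ in a round is the state $(A,(I_i,W_i)_{i\in A})$ on entering that level, or the fact that the round ended earlier. We show by induction on $\ell$ that the inputs of level $\ell$ in all rounds are $\mathcal G_\ell$-measurable, and we obtain the lemma along the way. At level $0$ the inputs are constant.

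Suppose the claim holds for $\ell$. Step (a) chooses its action from the input and $V_\ell$, which does not involve labels. The variable $U_t$ then decides whether an entry is appended. By induction on $t$, all arrival times and pairs $(x_s,I_s)$ in $D_\ell$ are therefore $\mathcal G_\ell$-measurable.

The entry appended in round $s$ has label $\mathbf 1\{U_{s\ell}\le\mu(x_s^\top\theta^*)\}$. The variables $(U_{s\ell})_s$ are independent of one another and of $\mathcal G_\ell$, so the labels have the stated conditional law. The labels are also $\mathcal G_{\ell+1}$-measurable. Hence so are the results of steps (b) and (c), and with them the inputs of level $\ell+1$. ∎

### C.2 Proof of Lemma 2

Every interval in $D_\ell$ satisfies $\min\{|I|,1\}\le2^{-\ell}$. This is trivial for $\ell=0$, and otherwise $|I|\le2\varepsilon_{\ell-1}=2^{-\ell}$.

Let $F_{ti\ell}$ be the event that, at the start of round $t$, every entry of $D_\ell$ has $x_s^\top\theta^*\in I_s$, and yet

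$$
|x_{ti}^\top(\hat\theta_\ell-\theta^*)|>\beta_\ell\|x_{ti}\|_{V_\ell^{-1}}.
$$

The condition on the entries is $\mathcal G_\ell$-measurable by Lemma 1. Applying Theorem 2 conditionally on $\mathcal G_\ell$, with $\gamma=2^{-\ell}$, gives $\mathbb P(F_{ti\ell})\le3e^{-b}=1/(NT^3)$.

Suppose $\mathcal E$ fails. Let $\ell$ be the lowest level that ever computes an inaccurate estimate, say for item $i$ in round $t$. By minimality, every interval entering level $\ell$ contains its utility. Projection onto $J$ cannot increase the distance to $u_{ti}\in J$, and step (a) did not end the round. Thus

$$
|x_{ti}^\top(\hat\theta_\ell-\theta^*)|\ge|\hat u_i-u_{ti}|>\varepsilon_\ell\ge\beta_\ell\|x_{ti}\|_{V_\ell^{-1}},
$$

so $F_{ti\ell}$ occurs. A union bound over the $NTL\le NT^2$ triples finishes the proof. ∎

### C.3 Proof of Lemma 3

The case $\ell=0$ follows from $|R_t|\le1$. For the other levels, note that for $i\in S$,

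$$
\frac{\partial R_t(S,u)}{\partial u_i}=p(i\mid S,u)\big(r_{ti}-R_t(S,u)\big).
$$

The absolute values of these derivatives sum to at most the mean absolute deviation of the realized revenue. That revenue lies in $[-1,1]$, so its standard deviation, and hence this sum, is at most one. Thus $R_t(S,\cdot)$ is $1$-Lipschitz in the maximum norm.

Consider step (c) at level $\ell$, and abbreviate $R=R_t(\cdot,u_t)$ and $\hat R=R_t(\cdot,\hat u)$. On $\mathcal E$, we have $|\hat R(S)-R(S)|\le\varepsilon_\ell$ for all assortments $S\subseteq A$. Suppose that $S_t^*\subseteq A$, as is true at level $0$. For each $i\in S_t^*$,

$$
\hat R(W_i)\ge\hat R(S_t^*)\ge R(S_t^*)-\varepsilon_\ell\ge R(\hat S)-\varepsilon_\ell\ge\hat R(\hat S)-2\varepsilon_\ell.
$$

So no item of $S_t^*$ is deleted, and by induction $S_t^*\subseteq A$ at every level reached.

A round that ends at level $\ell+1$ offers either $\hat S$ or the witness of an item that survived level $\ell$. In both cases,

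$$
R(S_t)\ge\hat R(\hat S)-3\varepsilon_\ell\ge\hat R(S_t^*)-3\varepsilon_\ell\ge R(S_t^*)-4\varepsilon_\ell.
$$

Since $4\varepsilon_\ell=2^{1-(\ell+1)}$, the lemma follows. ∎

### C.4 Proof of Lemma 4

Let $\Delta_t\ge0$ be the increase of $\log\det V_\ell$ in round $t$. The matrix starts at $B^{-2}\mathrm{Id}$, and its trace never exceeds $dB^{-2}+T$. The arithmetic–geometric mean inequality for its eigenvalues gives $\sum_t\Delta_t\le\Lambda$.

Put $\tau=\varepsilon_\ell/\beta_\ell\le1$. An entry $(x,I,y)$ is appended only when $\|x\|_{V_\ell^{-1}}>\tau$. In that case

$$
\Delta_t=\log\big(1+m_I\|x\|_{V_\ell^{-1}}^2\big)\ge\log(1+m_I\tau^2)\ge m_I\tau^2/2.
$$

Let $C_t$ be the event that round $t$ explores, at level $\ell$, an item $i$ with $u_{ti}\in I_i$. This event is decided before $c_t$ is drawn, and $n_\ell\mathbf 1_{\mathcal E}\le\sum_t\mathbf 1_{C_t}$. On $C_t$, an entry is appended with conditional probability $q=p_0+p_i$, where $p_j=p(j\mid W_i,u_t)$. We claim that $q\,m_{I_i}\ge\kappa/2$.

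- If $\ell=0$, then $W_i=\{i\}$. So $q=1$, and $m_{I_i}\ge\kappa$.
- If $\ell\ge1$, then $|I_i|\le1/2$, so $m_{I_i}\ge\dot\mu(u_{ti})/2$ by (2). Now (1) gives $q\,m_{I_i}\ge p_0p_i/(2q)\ge\kappa/2$.

Therefore $\mathbb E\Delta_t\ge\frac{\kappa\tau^2}{4}\,\mathbb P(C_t)$. Summing over $t$ gives

$$
\mathbb E[n_\ell\mathbf 1_{\mathcal E}]\le\frac{4\Lambda}{\kappa\tau^2}=\frac{64\Lambda}{\kappa^2}\big(3\cdot2^\ell\sqrt b+\sqrt d\big)^2\le\frac{640\Lambda}{\kappa^2}\,(4^\ell b+d),
$$

where the last step is the Cauchy–Schwarz inequality. ∎
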